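# Real versus Integer Exponents in Higher-Order Neurons: An Exponential Separation on Almost Every Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

An explicit Boolean function of $n$ variables is shown to be computable on every two-valued domain $\{1,\beta\}^n$ by polynomially many Gaussian radial basis function (RBF) units, or product units, whereas for almost every $\beta>1$ a higher-order neuron needs $2^{\Theta(\sqrt n)}$ monomials. The lower bound restricts neither the exponents nor the real output weights, and the exceptional values of $\beta$ form a set of Hausdorff dimension zero. On $\{1,2\}^n$, polynomially many monomials suffice for the same function. Thus real exponents can be exponentially more economical than integer exponents of any size, and the power of a higher-order neuron depends on the two numbers that represent its input bits. The proof shows that every low-rank representation of the function grows at a constrained rate, and that integer exponents over a generic domain cannot maintain such a rate.

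## 1 Introduction

A higher-order neuron computes a weighted sum of monomials. Its size is the number of monomials, and its integer exponents may be arbitrarily large. Two related models have real parameters in place of these integers: product unit networks (Durbin and Rumelhart, 1989) and Gaussian RBF networks of uniform width. Schmitt (2005) converted RBF networks into higher-order neurons to prove that $k$ monomials in $n$ variables yield Vapnik-Chervonenkis (VC) dimension at least $nk+1$. He remarked that the conversion looks paradoxical, because the real parameters make the RBF network appear to be the stronger model. This article asks whether it is.

If the input points may be moved towards $(1,\ldots,1)$, integer exponents approximate real ones as closely as desired. The question therefore concerns a fixed domain, and the simplest domains have two values per variable. On $\{0,1\}^n$ and $\{-1,1\}^n$, exponents above 1 are useless, but on $\{1,\beta\}^n$ with $\beta>1$ they all give different monomials. Hansen and Podolskii (2015) initiated the study of such domains. They showed that polynomially many monomials of polynomial degree capture exactly the circuit class $\mathrm{THR}\circ\mathrm{MAJ}$, and in that regime the value of $\beta$ is irrelevant. For unrestricted degree it has, to our knowledge, remained open whether the domain matters and whether real exponents help.

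We answer both questions affirmatively. We construct functions $f_n$ that have polynomial-size RBF and product unit networks on every domain $\{1,\beta\}^n$, and polynomial-size higher-order neurons on $\{1,2\}^n$. For all $\beta$ outside a set of Hausdorff dimension zero, every higher-order neuron for $f_n$ on $\{1,\beta\}^n$ has $2^{\Omega(\sqrt n)}$ monomials. The proof does not name a particular fixed $\beta$, and it does not decide whether real exponents help on $\{1,2\}^n$ itself.

The established methods cannot give such a separation. The VC dimension bound $O(n^2k^4)$ of Karpinski and Macintyre (1997) holds for real exponents too, so counting dichotomies can reveal only a polynomial gap. The exponential bound of Hansen and Podolskii (2015) for unrestricted degree rests on sign rank, as do the threshold circuit bounds that follow Forster (2002), including that of Chattopadhyay and Mande (2018). Sign rank does not distinguish real from integer exponents, and our functions have polynomial sign rank. Lower bounds on weights (Beigel, 1994; Podolskii, 2013) show that large numbers can be unavoidable, but here numbers of any size are free.

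Our approach compares a neuron with a deformed copy of itself. The function $f_n$ is the sign of a sum of binary floating-point numbers. For any matrix of low rank, suitably rescaled, we consider its largest entry on inputs whose summands above level $\tau$ cancel exactly. This quantity must grow exponentially in $\tau$ if the matrix has the signs of $f_n$. Regardless of signs, it can grow only by a bounded factor per level, since a summand at one level can be cancelled by summands at the next lower level. For generic $\beta$, however, passing from $\beta$ to $\beta^\Lambda$ raises all output magnitudes of a neuron approximately to the power $\Lambda$ without adding monomials. For large $\Lambda$ this is a contradiction.

Several ingredients adapt known ideas. The substitution $\beta\mapsto\beta^\Lambda$ is the dequantization of tropical geometry (Viro, 2001). Discarding parameters close to zeros of power series with bounded coefficients is familiar from the theory of Bernoulli convolutions (see, e.g., Solomyak, 1995). The rescaling combines barycentric spanners (Awerbuch and Kleinberg, 2008) with a reweighting in the style of Cohen et al. (2015). The mantissas are a variant of the matrix with which Hatami et al. (2020) separated sign rank from discrepancy, and forcing growth level by level goes back to Beigel (1994).

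Section 2 defines the models and the functions. Section 3 supplies the constructions needed for the lower bound in Section 4. Section 5 draws the comparison with RBF networks.

## 2 Definitions

We present a Boolean vector $z\in\{0,1\}^n$ as the point $(\beta^{z_1},\ldots,\beta^{z_n})$ of the *domain* $\{1,\beta\}^n$, where $\beta>1$. On this domain a *higher-order neuron* with $m$ monomials has the output

$$P(z)=c_0+c_1\beta^{\langle u_1,z\rangle}+\cdots+c_m\beta^{\langle u_m,z\rangle},$$

with real weights $c_i$ and vectors $u_i$ of nonnegative integers. It *computes* the Boolean function $f$ if $P(z)\ge0$ holds exactly when $f(z)=1$. Negative integer exponents would add nothing, as they can be cleared by multiplying by a monomial. Any domain $\{a,b\}^n$ with $0<a<b$ is equivalent to $\{1,b/a\}^n$.

A *product unit network* is defined in the same way with real vectors $u_i$. A *Gaussian RBF network* of width $\sigma$ maps an input point $\xi$ to a bias plus a linear combination of units $\exp(-\|\xi-c\|^2/\sigma^2)$ with centers $c\in\mathbb R^n$. We write $\log$ for the logarithm to base 2.

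Let $r$ be an integer, assumed throughout to be sufficiently large. Put $N=2^r$ and $B=16N^6$, and let $q$ be the power of two with $r^6\le q<2r^6$. A *symbol* is an element of

$$\Sigma=\{0,\ldots,q-1\}\times\{0,\ldots,N-1\}\times\{0,\ldots,N^3-1\}\times\{0,\ldots,B-1\}.$$

Its first component is called the *pointer*, and pointers are added modulo $q$. A pair of symbols $(p,a,b,c)$, $(p',a',b',c')$ is *active* if $p=p'$. Its *level* and its *mantissa* are

$$\ell=a+a'\qquad\text{and}\qquad g=bb'+c+c'-B,$$

so that $|g|\le17N^6$. Its *value* is $g2^\ell$ if it is active, and 0 otherwise.

For $x,y\in\Sigma^r$, the pair $(x_j,y_j)$ is called *block* $j$. We define $\varphi(x,y)$ to be the sum of the values of the $r$ blocks. All components are written in binary, with $p'$ represented by the digits of $q-1-p'$. This takes $\Theta(r^2)$ bits. Given $n$, take the largest $r$ for which $n$ bits suffice, ignore the surplus bits, and let

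$$f_n(x,y)=1\quad\text{if and only if}\quad\varphi(x,y)\ge0.$$

The analysis uses the parameters

$$\kappa=10^{-4},\quad k=\lfloor2^{\kappa r}\rfloor,\quad t=\Big\lceil\frac{2\kappa r}{\log r}\Big\rceil,\quad s=\Big\lfloor\frac{r^{6t}}{16}\Big\rfloor,\quad\varepsilon=\frac1{16k^2}.$$

They satisfy

$$r^t\ge2^{2\kappa r},\qquad s\le r^62^{12\kappa r},\qquad s\le q^t/16,\qquad t=o(r).\tag{1}$$

Finally, we record a consequence of Cramer's rule. Among finitely many vectors, choose a basis of their span whose determinant is largest in absolute value. Then each of the vectors has all its coordinates in $[-1,1]$ with respect to this basis. We call it a *maximal basis*.

## 3 Ancillary Constructions

We begin with the only property of the domain that the proof requires. In the definition and in Lemmas 1 and 2, $k$ may be any positive integer.

**Definition.** *A number $\beta>1$ is* $k$-generic *if every nonzero polynomial $D(T)=\det(T^{a_{ij}})$, formed from a square matrix of nonnegative integers $a_{ij}$ of order at most $k$, satisfies*

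$$|D(\beta)|\ge e^{-k^6}\beta^{\deg D}.$$

There are infinitely many such polynomials, but only their leading parts matter, and these are few.

**Lemma 1.** *There is a set $\mathcal E\subseteq(1,\infty)$ of Hausdorff dimension zero such that every $\beta>1$ outside $\mathcal E$ is $k$-generic for all sufficiently large $k$.*

*Proof.* Write $D(T)=\sum_\pi\operatorname{sign}(\pi)T^{E_\pi}$, where $E_\pi=\sum_ia_{i,\pi(i)}$. Then $D(T)=T^{\deg D}G(1/T)$ for an integer polynomial $G$ with $G(0)\ne0$ whose coefficients have absolute sum at most $k!$. Let $G_0$ consist of the terms of $G$ of degree at most $k^7$.

For a given order of the matrix, $G_0$ is determined by the signs of the numbers $E_\pi-E_{\pi'}-j$ with $0\le j\le k^7$. Indeed, the signs for $j=0$ determine which terms cancel, and hence a permutation attaining $\deg D$. The remaining signs then determine the coefficients. Now $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign vectors. Here $m\le(k!)^2(k^7+1)$ and $d\le k^2$, so there are $\exp(O(k^3\log k))$ polynomials $G_0$. The set $Z_k$ of all their complex zeros obeys a bound of the same form.

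Let $\mathcal E$ consist of those $\beta$ for which $1/\beta$ is within distance $e^{-k^4}$ of $Z_k$ for infinitely many $k$. Since $\sum_k|Z_k|e^{-\delta k^4}$ converges for every $\delta>0$, this set has Hausdorff dimension zero.

Let $\beta\notin\mathcal E$, put $\zeta=1/\beta$, and fix $\rho\in(\zeta,1)$. The constants below depend on $\zeta$ and $\rho$. We have $|G_0(0)|\ge1$, and $|G_0|\le k!$ on the unit disc. By Jensen's formula, $G_0$ has $\nu=O(k\log k)$ zeros in the open disc of radius $\rho$. Divide $G_0$ by the Blaschke product of these zeros for that disc. The quotient $h$ has no zeros in the disc and satisfies $|h|\le k!$ there, as well as $|h(0)|\ge1$. Harnack's inequality for $\ln k!-\ln|h|$ gives $|h(\zeta)|\ge\exp(-O(k\log k))$. For large $k$, each Blaschke factor has modulus at least $e^{-k^4}/2$ at $\zeta$. Therefore

$$|G_0(\zeta)|\ge\exp(-O(k^5\log k)).$$

As $|G(\zeta)-G_0(\zeta)|\le k!\,\zeta^{k^7}$, we obtain $|G(\zeta)|\ge e^{-k^6}$ for all large $k$. $\square$

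On a generic domain, the magnitudes of the outputs of a neuron can be raised to any large power, up to a controlled error. Their signs need not be preserved.

**Lemma 2.** *Let $\beta$ be $k$-generic, put $H=k^6$, and suppose that $P(z)=\sum_{i=1}^kc_i\beta^{\langle u_i,z\rangle}$, with nonnegative integer vectors $u_i$, has no zero on $\{0,1\}^n$. For every sufficiently large $\Lambda$ there are reals $c_i'$ such that $P'(z)=\sum_{i=1}^kc_i'\beta^{\Lambda\langle u_i,z\rangle}$ satisfies*

$$|P(z)|^\Lambda\le|P'(z)|\le e^{8H\Lambda}|P(z)|^\Lambda\qquad\text{for all }z\in\{0,1\}^n.$$

*Proof.* Let $V(T)$ be the matrix with entry $T^{\langle u_i,z\rangle}$ in row $z$ and column $i$. After discarding redundant monomials, we may assume that the columns of $V(\beta)$ are independent. Choose a square submatrix, with all columns and with row set $I$, that maximizes $|\det V_I(\beta)|/\prod_{b\in I}|P(b)|$.

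By Cramer's rule, row $z$ of $V(T)$ is a combination of the rows $b\in I$ with coefficients $\lambda_b(z,T)$ that are quotients of minors with denominator $\det V_I(T)$. Whenever this denominator is nonzero, each function $z\mapsto\sum_b\lambda_b(z,T)\gamma_b$ lies in the column space of $V(T)$. Moreover, $P(z)=\sum_b\lambda_b(z,\beta)P(b)$, and the choice of $I$ ensures that no summand exceeds $|P(z)|$ in absolute value. Hence

$$|P(z)|/k\le\max_{b\in I}|\lambda_b(z,\beta)P(b)|\le|P(z)|.\tag{2}$$

Now let $T=\beta^\Lambda\ge2\cdot k!$. Every minor $D$ that is not the zero polynomial satisfies

$$e^{-H}\le\frac{|D(\beta)|}{\beta^{\deg D}}\le e^H\qquad\text{and}\qquad\frac12\le\frac{|D(T)|}{T^{\deg D}}\le k!.$$

Thus $|\lambda_b(z,T)|$ and $|\lambda_b(z,\beta)|^\Lambda$ either both vanish or agree within a factor $2\cdot k!\,e^{2H\Lambda}$.

Choose independent $\theta_b$ uniformly from $[1,2]$, and put

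$$Q(z)=\sum_{b\in I}\theta_b\lambda_b(z,T)|P(b)|^\Lambda,\qquad S(z)=\max_{b\in I}|\lambda_b(z,T)|\,|P(b)|^\Lambda.$$

Always $|Q(z)|\le2kS(z)$. For fixed $z$, the event $|Q(z)|<2^{-n-2}S(z)$ has probability at most $2^{-n-1}$, as one sees by conditioning on all $\theta_b$ except one that attains the maximum. Hence some choice avoids this event for every $z$. By (2), for large $\Lambda$ the ratio $|Q(z)|/|P(z)|^\Lambda$ then lies between $e^{-4H\Lambda}$ and $e^{4H\Lambda}$. Take $P'=e^{4H\Lambda}Q$. $\square$

Next we show how to generate an active block with prescribed contents while keeping each of its two symbols uniformly distributed. Let $N/2\le\ell<N$, and let $\gamma$ be a fixed or random integer with $|\gamma|\le9N^6$. Choose $(p,a,b,c)\in\Sigma$ and $b'$ uniformly and independently of each other and of $\gamma$, and put

$$a'=(\ell-a)\bmod N,\qquad c'=(\gamma+B-bb'-c)\bmod B.$$

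Set $p'=p$ if neither reduction changes its argument, and $p'=p+1$ otherwise. We denote the resulting distribution on $\Sigma\times\Sigma$ by $\mathcal D(\ell,\gamma)$.

**Lemma 3.** *(a) Both marginals of $\mathcal D(\ell,\gamma)$ are uniform. The pair is active with probability at least $1/8$, and in that case it has level $\ell$ and mantissa $\gamma$.*

*(b) Let $\gamma$ be uniform on $\{\pm1,\ldots,\pm N^4\}$, and let $\pi$ be the distribution of $((b,c),(b',c'))$ given that the pair is active. Further conditioning on $p$ and $a$ does not change $\pi$. Every matrix $A$ with rows $(b,c)$, columns $(b',c')$, rank at most $k$, and entries in $[-m,m]$ satisfies*

$$\big|\mathbb E_\pi[\operatorname{sign}(g)\,A]\big|\le8km/N.$$

*Proof.* For fixed $b,b',\gamma$, the map $(a,c)\mapsto(a',c')$ is a bijection, and $p$ is independent of all other choices. So the marginals are uniform. The first reduction is unnecessary with probability at least $1/2$. Independently, the second is unnecessary with probability at least $1-(|\gamma|+N^6)/B\ge1/4$. This proves (a) and the claim about conditioning.

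A maximal basis of the rows writes $A$ as $m$ times a sum of at most $k$ products $u(b,c)v(b',c')$ with $|u|,|v|\le1$. It suffices to prove the bound $8/N$ for one such product. Put $W=N^3$, and extend $u$ and $v$ by zero. The second reduction is now unnecessary with probability at least $1/2$, so the expectation in question is at most $2|S|$ in absolute value, where

$$S=\frac1{W^2B}\sum_{b,b',c}\mathbb E_\gamma\big[\operatorname{sign}(\gamma)\,u(b,c)\,v(b',\gamma+B-bb'-c)\big].$$

Write $e(\theta)=\exp(2\pi i\theta)$, and let $\hat u_b$ and $\hat v_{b'}$ be the Fourier transforms in the second argument. With $\psi(\theta)=\mathbb E[\operatorname{sign}(\gamma)e(\theta\gamma)]$, we have

$$S=\frac1{W^2B}\int_{-1/2}^{1/2}\psi(\theta)e(\theta B)\sum_{b,b'}\hat u_b(\theta)\hat v_{b'}(\theta)e(-\theta bb')\,d\theta.$$

Let $F_\theta$ be the $W\times W$ matrix $(e(-\theta bb'))$. The Cauchy-Schwarz inequality and Parseval's identity give

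$$|S|\le\sup_\theta|\psi(\theta)|\,\|F_\theta\|/W,$$

where $\|\cdot\|$ is the operator norm.

If $|\theta|>1/W$, then $\|F_\theta\|\le W$, and summing a geometric series gives $|\psi(\theta)|\le1/(2|\theta|N^4)\le1/N$.

For $0<|\theta|\le1/W$ we use the large sieve (Montgomery and Vaughan, 1973): if reals $\theta_b$ are $\Delta$-separated modulo 1, the matrix $(e(\theta_bb'))$ with $W$ consecutive values of $b'$ has squared norm at most $W+1/\Delta$. Thus $\|F_\theta\|^2\le2/|\theta|$. Also $|\psi(\theta)|\le\min\{1,2\pi|\theta|N^4\}\le N^2\sqrt{2\pi|\theta|}$. Hence $|\psi(\theta)|\,\|F_\theta\|/W\le\sqrt{4\pi}/N$. In both cases the bound is at most $4/N$. $\square$

A matrix of low rank may have isolated large entries, from which nothing can be inferred about other entries. We remove them by rescaling rows and columns. For this we use two kinds of *samplers*. Each is an exchangeable random sequence $X_0,\ldots,X_s$ in $\Sigma^r$ with $X_0$ uniform.

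- The *cube sampler* of a set $K$ of $5t$ block indices draws two independent uniform elements of $\Sigma^r$. Every $X_i$ copies the first element on $K$. Each of its other symbols is copied from one of the two elements according to an independent fair coin. Given $X_0=x$, this amounts to drawing a uniform $x'$ and letting each $X_i$, $i\ge1$, replace $x_j$ by $x_j'$ with probability $1/2$, independently over $i$ and $j\notin K$.

- The *shift sampler* of disjoint nonempty index sets $U_1,\ldots,U_t$, each of size at most 5, draws one uniform element of $\Sigma^r$. To form $X_i$, it draws an independent uniform vector in $\mathbb Z_q^t$ and adds its $\nu$-th component to all pointers in $U_\nu$. Given $X_0=x$, the other $X_i$ are independent uniform shifts of $x$.

There are at most $r^{5t}$ samplers of each kind.

**Definition.** *A matrix $A$ indexed by $\Sigma^r\times\Sigma^r$ is* regular *if, for every sampler and every $x$, the following holds with probability at least $15/16$ given $X_0=x$:*

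$$|A(x,y)|\le2k\max\{\varepsilon,|A(X_1,y)|,\ldots,|A(X_s,y)|\}\qquad\text{for all }y,\tag{3}$$

*and if the transpose of $A$ has the same property.*

**Lemma 4.** *Let $M$ and $M'$ be matrices on $\Sigma^r\times\Sigma^r$ of rank at most $k$, and let $\Lambda\ge1$. There are functions $v,w:\Sigma^r\to(0,1]$, each equal to 1 on more than half of $\Sigma^r$, such that both $v(x)w(y)M(x,y)$ and $(v(x)w(y))^\Lambda M'(x,y)$ are regular.*

*Proof.* We construct $v$. The construction of $w$ is symmetric and independent of it.

Factor each matrix as inner products of row and column vectors in $\mathbb R^k$. Choose $\delta>0$ such that $\delta$ times any coordinate of a column vector is at most $\varepsilon$ in absolute value. A *test* consists of a sampler and one of the two matrices, so there are at most $4r^{5t}$ tests. Given $v$ and a test, let $\tilde u(x)$ be the row vector of $x$ multiplied by $v(x)$ in the case of $M$, and by $v(x)^\Lambda$ in the case of $M'$. Say that $X_0$ is *$C$-spanned* if $\tilde u(X_0)$ is a combination of $\tilde u(X_1),\ldots,\tilde u(X_s)$ and the scaled unit vectors $\delta e_1,\ldots,\delta e_k$ with coefficients of absolute sum at most $C$.

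Call $v$ *admissible* if, for every test and every $x$, the row $X_0$ is $2k$-spanned with probability at least $15/16$ given $X_0=x$. This implies (3) for every choice of $w\le1$. Admissibility is a closed condition, and a small positive constant $v_0$ is admissible. Choose an admissible $v$ with $v_0\le v\le1$ that maximizes $\sum_xv(x)$.

Suppose that $v(x)<1$. Then in some test, $X_0$ fails to be $k$-spanned with probability more than $1/16$ given $X_0=x$. Otherwise we could increase $v(x)$ slightly. The row $x$ would remain $2k$-spanned with the required probability, and lengthening its vector cannot hurt any other row.

On the other hand, take a maximal basis among $\tilde u(X_0),\ldots,\tilde u(X_s),\delta e_1,\ldots,\delta e_k$. Every member of the sample outside the basis is $k$-spanned by the remaining vectors. By exchangeability, $X_0$ fails to be $k$-spanned with probability at most $k/(s+1)$. By (1), the fraction of rows with $v(x)<1$ is therefore at most

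$$4r^{5t}\cdot\frac{16k}{s+1}\le\frac{1024\,k}{r^t}<\frac12.\qquad\square$$

Regularity allows us to insert active blocks into an arbitrary input without losing much magnitude. Fix $(x,y)$ and a set $K$ of $5t$ indices, and split the other indices into four parts of size at least $r/5$. For each $j\notin K$, draw $(x_j',y_j')$ independently from a distribution $\mathcal D(\ell_j,\gamma_j)$. Form $X_1,\ldots,X_s$ from $x,x'$ and $Y_1,\ldots,Y_s$ from $y,y'$ as in the cube sampler, using independent coins. Call block $j$ of $(X_i,Y_l)$ *new* if the coins selected both $x_j'$ and $y_j'$.

**Lemma 5.** *If $A$ is regular, then with probability at least $3/4$ all of the following hold:*

*(i) $|A(x,y)|\le4k^2\max\{\varepsilon,\max_{i,l}|A(X_i,Y_l)|\}$.*

*(ii) None of the pairs $(x_j',y_j)$ and $(x_j,y_j')$, $j\notin K$, is active.*

*(iii) For all $i$ and $l$, each of the four parts contains a new active block of $(X_i,Y_l)$.*

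*Proof.* The marginals of $x'$ and $y'$ are uniform. So (3) holds for the $X_i$, and its transpose for the $Y_l$, except with total probability $1/8$. Applying one after the other gives (i). Statement (ii) fails with probability at most $2r/q$. For fixed $i$ and $l$, the blocks outside $K$ are new and active independently, each with probability at least $1/32$. Hence (iii) fails with probability at most $4s^2e^{-r/160}$, which tends to zero by (1). $\square$

## 4 Lower Bound for Higher-Order Neurons

The main result rests on two opposing estimates for the following quantity. A *cancelling set* of $(x,y)$ is a nonempty set of at most five active blocks whose values sum to zero. Let $\mathcal C_\tau$ consist of those pairs $(x,y)$ that have a family of fewer than $t$ disjoint cancelling sets such that every active block outside these sets has level at most $\tau$. For a matrix $A$, define

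$$m_A(\tau)=\max\{|A(x,y)|:(x,y)\in\mathcal C_\tau\}.$$

The first estimate says that the signs of $f_n$ force growth. Put $L=8r^2$.

**Lemma 6.** *Let $A$ be regular and of rank at most $k$, with $A(x,y)>0$ if $\varphi(x,y)\ge0$ and $A(x,y)<0$ otherwise. If $N/2\le\tau<N-L$ and $m_A(\tau)\ge1$, then*

$$m_A(\tau+L)\ge2\,m_A(\tau).$$

*Proof.* Let $(x,y)\in\mathcal C_\tau$ attain $m_A(\tau)$, and choose $K$ to contain its cancelling sets. Apply the construction of Lemma 5 with $\ell_j=\tau+8rj$ and with $\gamma_j$ uniform on $\{\pm1,\ldots,\pm N^4\}$. Let $G_{il}$ be the event that (ii) holds and $(X_i,Y_l)$ has a new active block. We claim that

$$\mathbb E\big[|A(X_i,Y_l)|\,\mathbf 1_{G_{il}}\big]\le\frac{8k}N\,m_A(\tau+L).\tag{4}$$

On $G_{il}$, let $j$ be the largest index of a new active block. Condition on $j$, on the coins, on all draws for the other blocks, and on the components $p$ and $a$ in block $j$. By Lemma 3, the remaining components $((b,c),(b',c'))$ of block $j$ have distribution $\pi$.

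Letting these components range over all their values defines a submatrix of $A$. All its positions lie in $\mathcal C_{\tau+L}$: the cancelling sets are untouched, and by (ii) each other active block is either inherited from $(x,y)$ or new. So its entries are bounded by $m_A(\tau+L)$.

On the support of $\pi$, block $j$ has a value of magnitude at least $2^{\ell_j}$. The cancelling sets contribute zero to $\varphi$. All other active blocks have level at most $\ell_j-8r$, so together they contribute at most $17rN^62^{\ell_j-8r}<2^{\ell_j}$ in magnitude. Therefore $|A|=\operatorname{sign}(g)A$ on the support of $\pi$, and Lemma 3(b) proves (4).

By Markov's inequality and Lemma 5, there is an outcome in which (i)–(iii) hold and the sum of $|A(X_i,Y_l)|\mathbf 1_{G_{il}}$ over $i,l$ is at most $16s^2k\,m_A(\tau+L)/N$. In this outcome all events $G_{il}$ occur. Since $4k^2\varepsilon<1\le m_A(\tau)$, statement (i) yields

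$$m_A(\tau)\le\frac{64k^3s^2}N\,m_A(\tau+L).$$

By (1), the factor on the right is less than $1/2$. $\square$

The second estimate makes no assumption about signs. The size of its constant is unimportant, but it is essential that the constant does not depend on the matrix.

**Lemma 7.** *Let $A$ be regular, and put $\Gamma=(2k)^{(r+1)(r+2)}$. If $N/2\le\tau<N$ and $m_A(\tau)\ge1$, then*

$$m_A(\tau+1)\le\Gamma\,m_A(\tau).$$

*Proof.* A *configuration* is a pair $(x,y)$ together with any number of disjoint cancelling sets, such that all other active blocks have level at most $\tau+1$. Its *units* are the cancelling sets and the singletons formed by the other active blocks. Its *excess* is the number of these singletons of level $\tau+1$. Put $\mu=\max\{1,|A|\}$. We describe two moves between configurations.

*Removal.* Suppose that there are at least $t$ units. Take $t$ of them, and run their shift sampler from $x$. The probability that one of the $s$ shift vectors is zero is at most $s/q^t\le1/16$. Hence there is an outcome in which (3) holds and no shift vector is zero. For some $i$ we then have $\mu(x,y)\le2k\,\mu(X_i,y)$. In $(X_i,y)$, every unit with a nonzero shift has become entirely inactive, and all other blocks are unchanged. So at least one unit has disappeared, and the excess has not increased.

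*Cancellation.* Suppose that there are fewer than $t$ units and that the excess is positive. Choose a singleton of level $\tau+1$, with mantissa $g$, say. There are fewer than $5t$ active blocks, so we can choose $K$ to contain them all. Apply Lemma 5 with $\ell_j=\tau$ throughout, using on the four parts the mantissas

$$-\lceil g/2\rceil,\quad-\lceil g/2\rceil,\quad-\lfloor g/2\rfloor,\quad-\lfloor g/2\rfloor,$$

respectively. These have magnitude at most $9N^6$. We obtain a pair $(X_i,Y_l)$ with $\mu(x,y)\le4k^2\mu(X_i,Y_l)$ that agrees with $(x,y)$ on $K$. Its active blocks outside $K$ are new, and thus have level $\tau$, and each part contains one. Pick one from each part. Their values sum to $-2g\cdot2^\tau$, so they form a cancelling set with the chosen singleton. The excess has decreased by one.

Start from a pair that attains $m_A(\tau+1)$, and apply these moves as long as possible. There are at most $r$ cancellations, and at most $r$ removals in succession. The final configuration has excess zero and fewer than $t$ units, so its pair lies in $\mathcal C_\tau$. There $\mu$ is at most $m_A(\tau)$. The total factor lost is at most $(2k)^{r(r+1)+2r}\le\Gamma$. $\square$

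We now apply Lemma 6 to a neuron and Lemma 7 to its deformed copy.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) On $\{1,2\}^n$, the function $f_n$ is computed by a higher-order neuron with $O(n^{9/2})$ monomials.*

*(b) Let $\beta>1$ lie outside the set $\mathcal E$ of Hausdorff dimension zero from Lemma 1. For all sufficiently large $n$, every higher-order neuron that computes $f_n$ on $\{1,\beta\}^n$ has at least $2^{c\sqrt n}$ monomials, whatever its exponents and real output weights.*

*Proof.* (a) On $\{1,2\}^n$, each bit equals the corresponding input variable minus 1. So the mantissa of a block is a quadratic polynomial with $O(r^2)$ monomials. The numbers $2^{a+a'}$ and $2^{p+(q-1-p')}$ are single monomials. The latter takes $2q-1$ values, and by interpolation the indicator of $p=p'$ is a combination of $2q-1$ of its powers. Multiplying out and summing over the blocks expresses $\varphi$ with $O(r^3q)=O(n^{9/2})$ monomials.

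(b) Let $n$ be so large that $\beta$ is $k$-generic. Assume that a neuron with fewer than $k$ monomials computes $f_n$, so that its output $P$ has at most $k$ terms including the bias. Fix the surplus bits. By increasing the bias slightly and then scaling, we may assume that $P\ge1$ where $\varphi\ge0$, and $P\le-1$ elsewhere.

Put $H=k^6$. Choose $\Lambda\ge N\ln\Gamma$ large enough for Lemma 2, and let $P'$ be the function that it provides. Each term of $P$ and of $P'$ is a product of a function of $x$ and a function of $y$. As matrices on $\Sigma^r\times\Sigma^r$, both therefore have rank at most $k$. Lemma 4 gives regular matrices

$$A=v(x)w(y)P(x,y),\qquad A'=(v(x)w(y))^\Lambda P'(x,y),$$

and entrywise

$$|A|^\Lambda\le|A'|\le\big(e^{8H}|A|\big)^\Lambda.\tag{5}$$

Let $x$ be uniform, and obtain $y$ from $x$ by adding 1 to every pointer. Then $y$ is uniform as well, so $v(x)=w(y)=1$ with positive probability. Such a pair has no active block and belongs to every $\mathcal C_\tau$. Thus $m_A(\tau)\ge1$ and $m_{A'}(\tau)\ge1$ for all $\tau$.

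Let $h=\lfloor(N/2-1)/L\rfloor$, $\tau_0=N/2$, and $\tau_1=\tau_0+hL<N$. Lemma 6 gives

$$m_A(\tau_1)\ge2^h\,m_A(\tau_0).$$

Lemma 7 for $A'$, combined with (5), gives

$$m_A(\tau_1)^\Lambda\le m_{A'}(\tau_1)\le\Gamma^Nm_{A'}(\tau_0)\le\big(e^{8H+1}m_A(\tau_0)\big)^\Lambda.$$

Hence $h\ln2\le8H+1$. But $h$ has order $2^r/r^2$, whereas $H\le2^{6\kappa r}$, a contradiction. The neuron thus has at least $k=\lfloor2^{\kappa r}\rfloor$ monomials, and $r=\Theta(\sqrt n)$. $\square$

The bound is tight for $f_n$ up to the constant $c$. Each block involves $O(\sqrt n)$ variables, so on every domain $\varphi$ has a multilinear expansion with $2^{O(\sqrt n)}$ monomials. We also note that every $\beta\ge2\cdot k!$ is $k$-generic. If the domain may depend on $n$, the lower bound therefore holds for explicit integers such as $\beta=2^{2^r}$.

## 5 Comparison with RBF and Product Unit Networks

Real parameters can absorb any change of domain. Together with Theorem 8, this separates the models on one and the same set of inputs.

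**Corollary 9.** *For every $\beta>1$, the function $f_n$ is computed on $\{1,\beta\}^n$ by a product unit network with $O(n^{9/2})$ units, and by a Gaussian RBF network of any prescribed width with $O(n^{9/2})$ units. For every $\beta\notin\mathcal E$, the smallest higher-order neuron for $f_n$ on this domain has $2^{\Theta(\sqrt n)}$ monomials.*

*Proof.* The monomial $2^{\langle u,z\rangle}$ from Theorem 8(a) is the product unit with exponent vector $u/\log\beta$.

For RBF networks we use the identity that underlies the construction of Schmitt (2005). The domain lies on a sphere about the point $o$ with all coordinates equal to $(1+\beta)/2$. On this sphere, the unit with center $o+d$ is a positive multiple of $\exp(2\langle d,\xi\rangle/\sigma^2)$. The input is $\xi=(1,\ldots,1)+(\beta-1)z$, so the choice $d=\sigma^2(\ln2)\,u/(2(\beta-1))$ gives a positive multiple of $2^{\langle u,z\rangle}$.

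The last statement follows from Theorem 8(b) and the remark after its proof. $\square$

The same separation can be expressed entirely in terms of RBF networks. When the centers are confined to a lattice, the width plays the role of the domain.

**Corollary 10.** *Consider Gaussian RBF networks with inputs in $\{0,1\}^n$ and centers in $\mathbb Z^n$. At width $\sigma=\sqrt{2/\ln2}$, the function $f_n$ is computed with $O(n^{9/2})$ units. At every width $\sigma>0$ outside a set of Hausdorff dimension zero, $2^{\Omega(\sqrt n)}$ units are necessary.*

*Proof.* For Boolean $z$ we have

$$\exp(-\|z-c\|^2/\sigma^2)=\exp(-\|c\|^2/\sigma^2)\,\exp\Big(\sum_l(2c_l-1)z_l/\sigma^2\Big).$$

So the network is a higher-order neuron for $\beta=e^{1/\sigma^2}$, possibly with negative exponents, and Theorem 8(b) applies unless $e^{1/\sigma^2}\in\mathcal E$. At $\sigma^2=2/\ln2$, the unit is a positive multiple of $2^{\langle c,z\rangle}2^{-\sum_lz_l/2}$. The last factor is positive and common to all units. A network with zero bias therefore reproduces the sign of the neuron in Theorem 8(a). $\square$

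An exceptional set cannot be avoided, and in fact it is dense. Let $m$ be a positive integer and $\beta=2^m$. Write an exponent vector as $u=mu'+u''$ with $0\le u_l''<m$. Then

$$2^{\langle u,z\rangle}=\beta^{\langle u',z\rangle}\,2^{\langle u'',z\rangle},$$

and by interpolation the last factor is a combination of at most $mn+1$ powers of $\beta^{\langle u'',z\rangle}$. Taking a root of $\beta$ only multiplies the exponents. Hence $f_n$ has neurons of polynomial size whenever $\beta$ is a positive rational power of 2. Every interval of ratios thus contains domains on which $f_n$ is easy, although it is exponentially hard on almost all of them.

## 6 Conclusion

On almost every two-valued domain, Gaussian RBF networks and product unit networks can be exponentially smaller than any equivalent higher-order neuron. The advantage that their real parameters appear to give is thus genuine, and neither unlimited degree nor arbitrary real output weights compensate for it. The same functions show that the class computed by neurons of polynomial size depends on the domain, which does not happen when the degree is polynomially bounded.

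The source of the difference is carrying. Over the base 2, summands at one level cancel a summand at the next, and these relations tie all levels together. Over a generic base, the magnitudes produced by a neuron can be stretched at will, which is incompatible with such a chain of relations.

Three questions remain open. The first is whether real exponents give a superpolynomial advantage on $\{1,2\}^n$. The second is whether particular domains, such as $\{1,2\}^n$ and $\{1,3\}^n$, differ in power. Both seem to require a replacement for Lemma 2 at algebraic ratios. The third is whether some other function raises the separation from $2^{\Omega(\sqrt n)}$ to $2^{\Omega(n)}$.
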